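\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{Exa}{Example}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TX}{\mathcal{T}_{\mathbf x}}
\newcommand{\TL}{\mathcal{T}_{\lambda}}
\newcommand{\TXL}{\mathcal{T}_{{\mathbf x}\lambda}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}}
\newcommand{\SY}{\mathcal{S}_{\mathbf x}^*{\mathbf y}}
\newcommand{\GL}{\mathcal{G}_{\lambda}}
\newcommand{\RL}{\mathcal{R}_{\lambda}}
\newcommand{\V}{\mathcal{V}}
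\newcommand{\NB}{\mathcal{N}_b}
\newcommand{\wz}{\omega_{\lambda}^{\mathbf z}}
\newcommand{\wl}{\omega_{\lambda}}
\newcommand{\fz}{f_{\lambda}^{\mathbf z}}
\newcommand{\err}{\|\LK^b(\fz-f_H)\|_\rho}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp Rates for Spectral Algorithms in Weak Norms over Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spectral algorithms for least-squares regression over a Hilbert space, under a source condition of order $\zeta$ and a capacity condition of order $\gamma$. Lin, Rudi, Rosasco and Cevher proved high-probability bounds in the norms $\|\LK^b\cdot\|_\rho$ with $-1/2\le b\le0$, where $\LK$ is the integral operator. We extend their theorem to every $b>0$, with no further assumption on the distribution. These weak norms include the norm of the population gradient, and the rates in them can be as fast as $n^{-1/2}$. For $2\zeta+\gamma>1$ and every $b>0$ we determine, up to constants, the minimax rate, the best rate of any spectral algorithm, and the rate of principal component regression. Unlike for $b\le0$, the three can differ by powers of $n$. Spectral algorithms are minimax optimal in all weak norms if and only if $2\zeta+\gamma\ge1+\gamma^2$.
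\end{abstract}

\section{Introduction}

Let $H$ be a separable real Hilbert space, and let $\rho$ be a probability measure on $H\times\mR$ with input marginal $\rho_X$. The inputs are bounded, and we rescale them so that $\|x\|\le1$ almost surely. Given an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, we seek a vector $\omega\in H$ with small expected risk
\[
\mathcal E(\omega)=\int(\la\omega,x\ra-y)^2\,d\rho(x,y).
\]
Write $f_\rho(x)=\mE[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The target function $f_H$ is the projection of $f_\rho$ onto the closure of the functions $\la\omega,\cdot\ra$ in $L^2_{\rho_X}$. It may differ from $f_\rho$, and it need not be of the form $\la\omega,\cdot\ra$.

Spectral algorithms, such as ridge regression, gradient methods and principal component regression, apply a regularized inverse to the empirical normal equation \cite{BPR,CDV}. Let $\LK$ be the integral operator. Under a source condition of order $\zeta$ and a capacity condition of order $\gamma$, the main theorem of Lin, Rudi, Rosasco and Cevher \cite[Theorem 4.2]{LRRC} gives
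\begin{equation}\label{eq:old}
\err\lesssim n^{-\frac{\zeta+b}{2\zeta+\gamma}},\qquad -(\zeta\wedge\tfrac12)\le b\le0,
\end{equation}
when $2\zeta+\gamma>1$. (Their parameter $a$ is our $-b$.) The rate is the same for all filters of sufficient qualification. Later work relaxed the condition $2\zeta+\gamma>1$ under embedding assumptions \cite{FS,ZLL,WW}, enlarged the class of source conditions \cite{GS}, and treated stronger norms for ridge regression \cite{LPW}. All of these results have $b\le0$.

The norms with $b>0$ measure how well linear functionals of the target are estimated: $\|\LK^b(f-f_H)\|_\rho$ is the supremum of $\la f-f_H,\LK^bg\ra_\rho$ over $\|g\|_\rho\le1$. For $b=1/2$ and $f=\la\omega,\cdot\ra$ it equals $\frac12\|\nabla\mathcal E(\omega)\|$. One might expect \eqref{eq:old} to continue until its exponent reaches $1/2$.

In this paper we extend the theorem of \cite{LRRC} to all $b>0$, and we find exactly when that expectation is correct. The new bound contains a second-order term, whose size depends on the regularity of the filter. Matching lower bounds show that this term cannot be removed. For example, take $\gamma=1$, $\zeta=1/4$ and the gradient norm $b=1/2$. From \eqref{eq:old} one only gets $n^{-1/6}$. The true worst-case rate is $n^{-3/8}$ for principal component regression and $n^{-3/7}$ for ridge regression and gradient methods. No spectral algorithm does better than $n^{-3/7}$, although the minimax rate is $n^{-1/2}$.

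\section{Kernel Methods and Notations}

{\it Kernel Methods.} Regression with a bounded kernel is the special case in which $H$ is the reproducing kernel Hilbert space and $x$ is the feature vector of the input. All results below apply to it.

{\it Notations and Auxiliary Operators.} Let $\IK:H\to L^2_{\rho_X}$ be the map $\omega\mapsto\la\omega,\cdot\ra$. Put $\T=\IK^*\IK=\mE[x\otimes x]$ and $\LK=\IK\IK^*$. These operators have the same nonzero eigenvalues $\sigma_j$, and $\sum_j\sigma_j\le1$. We have $\mE[yx]=\IK^*f_H$. The empirical versions are
\[
\TX=\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad \SY=\frac1n\sum_{i=1}^ny_ix_i .
\]
We write $\T_\mu=\T+\mu$ and $\T_{\mathbf x\mu}=\TX+\mu$. The inputs lie almost surely in $(\ker\T)^\perp$, so we may restrict to this subspace. There,
\[
\|\LK^b\IK\omega\|_\rho=\|\T^{b+1/2}\omega\|,\qquad b\ge-1/2.
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $b$ and on the constants in the assumptions and in the definition of the filter. We write $u\asymp v$ if $cv\le u\le Cv$.

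\section{Spectral/Regularized Algorithms}

The first half of the following definition is that of \cite{LRRC}, up to the values of the constants.

\begin{definition}\label{def}
Functions $\GL:[0,1]\to\mR$, indexed by $\lambda$ in a subset of $(0,1]$, form a filter with qualification $\tau\ge1$ if there are $E,F\ge1$ such that, with $\RL(u)=1-u\GL(u)$,
\[
|\GL(u)|\le\frac{E}{u+\lambda},\qquad |\RL(u)|\le F\Big(\frac{\lambda}{u+\lambda}\Big)^{\tau}.
\]
The filter is analytic if there are $K\ge1$ and complex measures $\mathfrak m=\mathfrak m_\lambda$ on $\mathbb C$ such that
\[
\GL(u)=\int\frac{\mathfrak m(dz)}{u-z},\qquad \int\Big(1+\frac{|z|}\lambda\Big)|\mathfrak m|(dz)\le K,
\]
and $|u-z|\ge(u+\lambda)/K$ for all $u\in[0,1]$ and all $z$ in the support of $\mathfrak m$.
\end{definition}

\begin{alg}
The spectral algorithm returns $\wz=\GL(\TX)\SY$ and $\fz=\IK\wz$.
\end{alg}

\begin{Exa}[Spectral cut-off]
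Principal component regression uses $\GL(u)=u^{-1}\one_{u\ge\lambda}$. It has every qualification. For $\tau=1$ one can take $E=F=2$.
\end{Exa}

\begin{Exa}[Gradient methods]
Here $\RL(u)=(1-\eta u)^t$, with $\eta\in(0,1]$ and $\lambda=1/(\eta t)$. This filter has every qualification. To see that it is analytic, let $\eta z$ run over the boundary of the quadrilateral with vertices $-1/t$, $1\pm i/2$ and $3/2$. By the residue theorem, $\mathfrak m(dz)=\RL(z)\,dz/(2\pi iz)$ represents $\GL$. On the two left sides, $\eta z=-(1-\theta)/t+\theta(1\pm i/2)$ with $\theta\in[0,1]$. There $|1-\eta z|\le1+1/t-\theta/2$, and the distance from $\eta z$ to $[0,1]$ is at least $c(\theta+1/t)$. On the other two sides $|1-\eta z|\le1/2$, and the distance is at least $c$. Hence $|\RL(z)|\le Ce^{-c|z|/\lambda}$ and $|u-z|\ge c(u+|z|+\lambda)$ on the contour, which gives both requirements.
\end{Exa}

\begin{Exa}[(Iterated) ridge regression]
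The filter $\GL(u)=\sum_{j=1}^l\lambda^{j-1}(u+\lambda)^{-j}$ has qualification $l$. It is analytic, with $\mathfrak m(dz)=\GL(z)\,dz/(2\pi i)$ on the circle $|z+\lambda|=\lambda/2$.
\end{Exa}

To identify the minimax rate we also need an estimator that is not a spectral algorithm. It is the tail-averaged stochastic gradient method \cite{JKKNS,MNR}, run for one pass.

\begin{alg}\label{alg:one}
For $\lambda\in[1/n,1]$, put $\eta=1/(2n\lambda)$, $\tilde\omega_0=0$ and
\[
\tilde\omega_t=\tilde\omega_{t-1}+\eta(y_t-\la\tilde\omega_{t-1},x_t\ra)x_t,\qquad t=1,\dots,n.
\]
Return the average $\tilde\omega$ of the $\tilde\omega_t$ with $n/2<t\le n$.
\end{alg}

\section{Convergence Results}

We state the assumptions, then the results, and then compare them with earlier work.

\subsection{Assumptions}

\begin{as}\label{as1}
There are $M,Q>0$ such that $\mE[|y|^k\mid x]\le\frac12k!M^{k-2}Q^2$ almost surely, for all integers $k\ge2$.
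\end{as}

\begin{as}\label{as2}
We have $\mE[(f_H(x)-f_\rho(x))^2x\otimes x]\preceq B^2\T$, and $f_H=\phi(\LK)g_0$ with $\|g_0\|_\rho\le R$. The function $\phi:[0,1]\to[0,\infty)$ vanishes at $0$. For some $\zeta\ge0$, $q\ge1/2$ and $c_\phi\ge1$, the function $\phi(u)u^{-\zeta}$ is non-decreasing and
\begin{equation}\label{eq:cover}
\phi(u)\le c_\phi(u/v)^q\phi(v),\qquad0<v\le u\le1.
\end{equation}
\end{as}

With $q=\tau$, condition \eqref{eq:cover} is the usual requirement that the qualification covers $\phi$. For a H\"older condition $\phi(u)=u^\zeta$ we take $q=\zeta\vee\frac12$. We do not assume that $\phi$ is operator monotone, Lipschitz, or a product of such functions. The two assumptions imply $|f_\rho|\le Q$ and
\begin{equation}\label{eq:noise}
\mE[(y-f_H(x))^2x\otimes x]\preceq(Q^2+B^2)\T.
\end{equation}

\begin{as}\label{as3}
There are $\gamma\in(0,1]$ and $c_\gamma>0$ such that $\tr(\T\T_\mu^{-1})\le c_\gamma\mu^{-\gamma}$ for all $\mu>0$.
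\end{as}

\subsection{Main Results}

Put $\zeta'=\zeta\wedge\frac12$ and $\phi^\sharp(\lambda)=\lambda\sup_{\lambda\le u\le1}\phi(u)/u$, so that $\phi(\lambda)\le\phi^\sharp(\lambda)\le\phi(1)\lambda^{\zeta'}$. The stochastic error is described by
\[
\V=\frac1{\sqrt{n\lambda^\gamma}}+\frac{\phi^\sharp(\lambda)}{\sqrt{n\lambda}}+\frac1{n\lambda^{1-\zeta'}},
\qquad \NB=1+\sum_{\sigma_j\ge\lambda}\sigma_j^{2b}.
\]
For $b>0$ a new exponent appears:
\begin{equation}\label{eq:d}
d=\max\{1+2\gamma b,\ \gamma+2b\}=1+2b-2(1-\gamma)b',\qquad b'=b\wedge\tfrac12 .
\end{equation}

\begin{thm}\label{thm}
Under Assumptions \ref{as1}--\ref{as3}, let $b\ge-\zeta'$, $\tau\ge q+(b\vee0)$, $\lambda\in[1/n,1]$ and $\delta\in(0,1)$. Put $\ell=\log(6/\delta)$ and $\Lambda=1+\log(6\lambda^{-\gamma}/\delta)/(n\lambda)$. Each of the following holds with probability at least $1-\delta$.

\noindent 1) If $b\le0$, then $\err\le C\ell\Lambda^{1+b}\lambda^b(\phi(\lambda)+\V)$.

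\noindent 2) If $b>0$, then
\[
\err\le C\ell^2\Lambda\left(\sqrt{\frac{\NB}n}+\lambda^b(\phi(\lambda)+\V)+\frac{\lambda^b}{\sqrt{n\lambda^d}}\,(\phi(\lambda)+\V)\right).
\]
3) If $b>0$ and the filter is analytic, then
\[
\err\le C\ell^2\Lambda\left(\sqrt{\frac{\NB}n}+\lambda^b(\phi(\lambda)+\V)+\frac{\lambda^b}{\sqrt{n\lambda^d}}\,\V\right).
\]
\end{thm}

Part 1) contains the theorem of \cite{LRRC}, as explained in Section \ref{sec:disc}. Parts 2) and 3) cover the new range of norms.

For the rest of this subsection, let $\phi(u)=u^\zeta$ with $\zeta>0$, and let $b>0$ and $n\ge2$. Define three exponents $d_0\le d_1\le d_2$ and a family of rates by
\[
d_0=1\vee(2\zeta+\gamma),\qquad d_2=d_0\vee d,\qquad d_1=\frac{d_0+d_2}2,\qquad
r_n(t)=n^{-\frac{\zeta+b}{t}}+\sqrt{\frac{\kappa_n}n}.
\]
Here $\kappa_n=\log n$ if $2b=\gamma<1$, and $\kappa_n=1$ otherwise.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm}, each of the following holds with probability at least $1-\delta$.

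\noindent 1) For any filter and $\lambda\asymp n^{-1/d_2}$, we have $\err\le Cr_n(d_2)\log^3(6/\delta)$.

\noindent 2) For an analytic filter and $\lambda\asymp n^{-1/d_1}$, we have $\err\le Cr_n(d_1)\log^3(6/\delta)$.
\end{corollary}

The exponent $d$ does not enter the bound for the one-pass method, whose tuning is independent of $b$.

\begin{thm}\label{thm:one}
Under Assumptions \ref{as1}--\ref{as3}, Algorithm \ref{alg:one} with $\lambda=n^{-1/d_0}$ satisfies
\[
\mE\|\LK^b(\IK\tilde\omega-f_H)\|_\rho^2\le Cr_n(d_0)^2 .
\]
\end{thm}

The next theorem shows that all three rates are sharp. Let $\mathcal P$ be the set of distributions with $|y|\le1$ that satisfy Assumptions \ref{as2} and \ref{as3} with $B=2$, $R=1$ and $c_\gamma=3$.

\begin{thm}\label{thm:low}
Let $H$ be infinite-dimensional and $2\zeta+\gamma>1$. In each of the cases below there is $c>0$ such that, for all large $n$,
\[
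\sup_{\rho\in\mathcal P}\Pr\Big(\|\LK^b(\hat f-f_H)\|_\rho\ge c\,r_n(t)\Big)\ge\frac18 .
\]
1) $t=d_0$, and $\hat f$ is any estimator.

\noindent 2) $t=d_1$, and $\hat f=\fz$ for any filter and any choice of $\lambda$, which may depend on the sample.

\noindent 3) $t=d_2$, and $\hat f$ is the spectral cut-off estimator with any deterministic threshold $\lambda=\lambda_n$.
\end{thm}

We can now say when the choice of $\lambda$ made in \cite{LRRC} is optimal in every weak norm.

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem \ref{thm}, let $2\zeta+\gamma>1$ and $\lambda\asymp n^{-1/(2\zeta+\gamma)}$.

\noindent 1) If $2\zeta+\gamma\ge1+\gamma^2$, then for each $b>0$ the error is at most $Cr_n(d_0)\log^3(6/\delta)$ with probability at least $1-\delta$. If $2\zeta+\gamma<1+\gamma^2$, then for $b=\gamma/2$ every spectral algorithm, however tuned, misses the minimax rate by a power of $n$.

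\noindent 2) If $d_2<2(\zeta+b)$, then for fixed $\rho$ and any filter of the required qualification,
\[
\sqrt n\,\LK^b(\fz-f_H)=\frac1{\sqrt n}\sum_{i=1}^n(y_i-f_H(x_i))\,\LK^{b-1}\IK x_i+o_P(1)\quad\text{in }L^2_{\rho_X}.
\]
In particular, the left-hand side converges in law to a centered Gaussian element.
\end{corollary}

\subsection{Discussions}\label{sec:disc}

We first compare Theorem \ref{thm} with \cite[Theorem 4.2]{LRRC}. If $\phi$ is operator monotone as required there, then $\phi^\sharp\le C\phi$ by \cite[Lemma 5.8]{LRRC}. In the Lipschitz and product cases, $\phi(u)\le Cu$ and so $\phi^\sharp(\lambda)\le C\lambda$. In all three cases the term with $\phi^\sharp$ is absorbed by the others. For $\lambda=n^{\theta-1}$ we also have $\Lambda\le C(\ell+\gamma(\theta^{-1}\wedge\log n))$. Part 1) therefore implies that theorem, without its extra term and extra qualification in the product case. For attainable targets and $n\lambda\gtrsim\tr(\T\TL^{-1})$, Gupta and Sivananthan \cite{GS} had already removed the structural conditions on $\phi$. Lemma \ref{lem:pow} builds on their telescoping of resolvent powers.

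We next turn to the range of norms. The bounds in \cite{BM,FS,ZLL,WW} concern norms between those of $L^2_{\rho_X}$ and $H$. Long, Peng and Wu \cite{LPW} go past the norm of $H$ for ridge regression. For $b>0$, such bounds give only the $L^2_{\rho_X}$ rate. The closest work in our direction is that of Tuo and Zou \cite{TZ}, who study individual linear functionals of ridge regression in Sobolev spaces. Corollary \ref{cor:all} is a version of the plug-in property of Bickel and Ritov \cite{BR}. Foster et al.\ \cite{Foster} study the gradient norm in stochastic convex optimization under a uniform bound on the gradient variance, which is not available here. To our knowledge, sharp rates for $b>0$ under source and capacity conditions alone were not known.

The last term in Part 3) of Theorem \ref{thm} comes from using each observation in both $\TX$ and $\SY$. It is the analogue of the own-observation bias of series estimators \cite{NR} and of the bias of misspecified least squares in growing dimension \cite{CKR}. In our setting its size is set by eigenvalues of order $\lambda^{1-\gamma}$ and above, which produces the exponent $d$. Spectral cut-off loses more, because its discontinuity lets the approximation error correlate with $\TX-\T$. The treatment of smooth filters by contour integrals follows Li, Gan, Shi and Lin \cite{LGSL}. The proof of Theorem \ref{thm:one} uses a covariance recursion of the kind found in \cite{JKKNS}.

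The lower bounds are worst-case statements, and the hard distributions depend on $n$. Parts 2) and 3) of Theorem \ref{thm:low} use distributions with $f_H\ne f_\rho$, which the assumptions of \cite{LRRC} allow. Our upper bounds also hold for $2\zeta+\gamma\le1$, but we do not claim that they are sharp there. For $2\zeta+\gamma<1$, a truncated estimator is known to improve on the rate of \cite{LRRC} already at $b=0$ \cite{JCO}.

\section{Proofs}

We first give deterministic and probabilistic lemmas, and then prove the results in the order stated.

\subsection{Lemmas}

Fix $\lambda\in[1/n,1]$. Put $s=b+\frac12$ and
\[
P=\one_{[\lambda,1]}(\T),\qquad A=\T^{b-1/2}P,\qquad\wl=\T^{-1}P\IK^*f_H.
\]
Let $U_\mu=\mu\T_{\mathbf x\mu}^{-1}$ and $V_\mu=\mu\T_\mu^{-1}$, with $U=U_\lambda$ and $V=V_\lambda$. The two random operator norms we need are
\[
\Delta=1\vee\|\TL^{1/2}\TXL^{-1/2}\|^2,\qquad\Omega=\|A(\T-\TX)\TL^{-1/2}\|.
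\]

\noindent{\it Deterministic Estimates}

\begin{lemma}\label{lem:pop}
Under Assumption \ref{as2}, for all $t\ge-\zeta$,
\[
\|\LK^t(f_H-\IK\wl)\|_\rho\le R\lambda^t\phi(\lambda),\qquad\|\wl\|\le C\lambda^{\zeta'-1/2},\qquad\sqrt\lambda\|V^{q-1/2}\wl\|\le C\phi(\lambda).
\]
\end{lemma}
\begin{proof}
We have $\IK\wl=\one_{[\lambda,1]}(\LK)f_H$. The three quantities are therefore at most $R$ times
\[
\sup_{0<u<\lambda}u^t\phi(u),\qquad\sup_{\lambda\le u\le1}u^{-1/2}\phi(u),\qquad\sup_{\lambda\le u\le1}(\lambda/u)^q\phi(u).
\]
Use, in turn, monotonicity, the bound $\phi(u)\le\phi(1)u^{\zeta'}$, and \eqref{eq:cover}.
\end{proof}

\begin{lemma}\label{lem:pow}
Let $\nu>1/2$ and $k=\lfloor\nu\rfloor+1$. There is a deterministic probability measure $\pi$ on $(\lambda,\infty)$, with $\int\sqrt\mu\,\pi(d\mu)\le C_\nu\sqrt\lambda$, such that for all $h\in H$,
\[
\|U^\nu h\|\le\|V^\nu h\|+\sqrt\Delta\sum_{j=0}^{k-1}\int\sqrt\mu\,\|\TL^{-1/2}(\T-\TX)\T_\mu^{-1}V_\mu^jh\|\,\pi(d\mu).
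\]
\end{lemma}
\begin{proof}
Let $\pi$ have density proportional to $(\mu-\lambda)^{k-\nu-1}\mu^{-k}$. The moment bound holds because $\nu>1/2$. The beta integral gives
\[
\Big(\frac\lambda{u+\lambda}\Big)^\nu=\int\Big(\frac\mu{u+\mu}\Big)^k\pi(d\mu),\qquad u\ge0,
\]
so $U^\nu-V^\nu=\int(U_\mu^k-V_\mu^k)\pi(d\mu)$. Since $U_\mu-V_\mu=U_\mu(\T-\TX)\T_\mu^{-1}$,
\[
U_\mu^k-V_\mu^k=\sum_{j=0}^{k-1}U_\mu^{k-j}(\T-\TX)\T_\mu^{-1}V_\mu^j.
\]
Finally, $\|U_\mu^{k-j}\TL^{1/2}\|\le\sqrt\Delta\|U_\mu\TXL^{1/2}\|\le\sqrt{\Delta\mu}$ for $\mu\ge\lambda$.
\end{proof}

The next lemma shows that, in a weak norm, every spectral algorithm is a sample average plus a remainder.

\begin{lemma}\label{lem:dec}
Let $\tau\ge q+(b\vee0)$. Put $w=\wz-\wl$, $\xi_0=\SY-\TX\wl$ and
\[
Y=\|\TXL^{-1/2}\xi_0\|+\sqrt\lambda\|U^{q-1/2}\wl\|.
\]
If $-1/2\le b\le0$, then $\|\T^sw\|\le C\Delta^s\lambda^bY$. If $b>0$, then
\begin{equation}\label{eq:lin}
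\|\T^sw-A\xi_0\|\le C\sqrt\Delta\,(\lambda^b+\Omega)\,Y.
\end{equation}
\end{lemma}
\begin{proof}
Write $w=w_1-w_2$, with $w_1=\GL(\TX)\xi_0$ and $w_2=\RL(\TX)\wl$. Definition \ref{def} gives $\|\TXL^{1/2}w_i\|\le CY$, and hence
\begin{equation}\label{eq:basic}
\|\TL^{1/2}w_i\|\le C\sqrt\Delta\,Y,\qquad\|w_i\|\le C\lambda^{-1/2}Y,\qquad i=1,2.
\end{equation}
For $b\le0$, the claim follows from $\|\T^sw\|\le\|\T^{1/2}w\|^{2s}\|w\|^{1-2s}$.

Let $b>0$. We first show that
\begin{equation}\label{eq:two}
\lambda^{-1/2}\|U^s\T^sP\|+\lambda^{1/2}\|U^bA\|\le C(\lambda^b+\sqrt\Delta\,\Omega).
\end{equation}
For the first term, apply Lemma \ref{lem:pow} with $\nu=s$. We have $\|V^s\T^s\|\le\lambda^s$, and $\T_\mu^{-1}V_\mu^j\T^sP$ is $A$ times a contraction. For the second term with $b\le1/2$, use $\|A\|\le\lambda^{b-1/2}$. If $b>1/2$, apply the lemma with $\nu=b$. We have $\|V^bA\|\le\lambda^{b-1/2}$, and $\T_\mu^{-1}V_\mu^jA$ is $A$ times an operator of norm at most $1/\lambda$. This proves \eqref{eq:two}.

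Since $\T^sP=A\T$ and $\TX w_1=\xi_0-\RL(\TX)\xi_0$,
\[
\T^sw-A\xi_0=\T^s(I-P)w+A(\T-\TX)w_1-A\RL(\TX)\xi_0-\T^sPw_2.
\]
By \eqref{eq:basic}, the first two terms have norms at most $C\lambda^b\sqrt\Delta Y$ and $C\Omega\sqrt\Delta Y$. For the last two, use $\tau\ge b+1/2$ and $\tau-s\ge q-1/2$ to get
\begin{align*}
\|A\RL(\TX)\xi_0\|&\le F\|AU^b\|\,\|U^{\tau-b}\xi_0\|\le F\lambda^{1/2}\|AU^b\|\,Y,\\
\|\T^sPw_2\|&\le F\|\T^sPU^s\|\,\|U^{\tau-s}\wl\|\le F\lambda^{-1/2}\|\T^sPU^s\|\,Y.
\end{align*}
Taking adjoints in \eqref{eq:two} completes the proof.
\end{proof}

\noindent{\it Probabilistic Estimates}

We use two known concentration inequalities. Their constants are absolute.

\begin{lemma}\label{lem:conc}
Let $Z,Z_1,\dots,Z_n$ be i.i.d., and put $\bar Z=\frac1n\sum_iZ_i-\mE Z$.

\noindent 1) If $Z$ is $H$-valued and $\mE\|Z\|^k\le\frac12k!L^{k-2}\sigma^2$ for all integers $k\ge2$, then
\[
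(\mE\|\bar Z\|^k)^{1/k}\le Ck\,(\sigma/\sqrt n+L/n),\qquad k\ge2.
\]
2) Let $Z$ be an operator of rank at most one. Suppose that $\|Z\|\le L$, that $\|\mE ZZ^*\|\vee\|\mE Z^*Z\|\le\sigma^2$, and that $\mE\|Z\|^2\le N\sigma^2$ with $N\ge1$. Then with probability at least $1-\delta$,
\[
\|\bar Z\|\le C\big(\sigma\sqrt{t/n}+Lt/n\big),\qquad t=\log(eN/\delta).
\]
\end{lemma}

Part 1) follows by integrating the tail bound of \cite{PS}, in the form stated in \cite[Proposition 2]{CDV}. Part 2) is the Bernstein inequality with intrinsic dimension \cite[Theorem 7.3.1]{Tropp}, \cite{Minsker}. To obtain this form, add a rank-one operator of norm $\sigma^2$ to each variance bound, so that the intrinsic dimension is at most $2(N+1)$, and approximate by finite-dimensional compressions.

\begin{lemma}\label{lem:vec}
Under Assumptions \ref{as1}--\ref{as3}, let $\iota\in\{0,1\}$, $J\ge1$ and a deterministic $h\in H$ satisfy
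\[
\|h\|\le J\lambda^{\zeta'-1/2},\qquad\|\iota f_H-\IK h\|_\rho\le J\phi^\sharp(\lambda).
\]
Let $\xi$ be $\iota\SY-\TX h$ minus its mean. Then for all $k\ge2$,
\[
(\mE\|\TL^{-1/2}\xi\|^k)^{1/k}\le CJk\V,\qquad(\mE\|A\xi\|^k)^{1/k}\le CJk\big(\sqrt{\NB/n}+\lambda^b\V\big).
\]
\end{lemma}
\begin{proof}
Let $W$ be a bounded self-adjoint operator. The vector $yWx$ satisfies the hypothesis of Lemma \ref{lem:conc}, Part 1), with $L=M\|W\|$ and $\sigma^2=Q^2\tr(W\T W)$. The vector $\la h,x\ra Wx$ is bounded by $\|h\|\|W\|$. Writing $\IK h=(\IK h-\iota f_H)+\iota(f_H-f_\rho)+\iota f_\rho$, we bound its second moment by
\[
3\|W\|^2J^2\phi^\sharp(\lambda)^2+3(B^2+Q^2)\tr(W\T W).
\]
Therefore
\[
(\mE\|W\xi\|^k)^{1/k}\le CJk\left[\sqrt{\frac{\tr(W\T W)}n}+\|W\|\Big(\frac{\phi^\sharp(\lambda)}{\sqrt n}+\frac{\lambda^{\zeta'-1/2}}n\Big)\right].
\]
The last parenthesis is at most $\sqrt\lambda\V$, and also at most $C/\sqrt n$. Now take $W=\TL^{-1/2}$ and $W=A$, noting that $\tr(A\T A)\le\NB$ and $\|A\|\le1\vee\lambda^{b-1/2}$.
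\end{proof}

The first bound in the next lemma is of a known type \cite{LC,LRRC}. The second is the source of the exponent $d$.

\begin{lemma}\label{lem:op}
Under Assumption \ref{as3}, each of the following holds with probability at least $1-\delta$:
\[
\Delta\le C\Lambda,\qquad\text{and, if }b>0,\qquad\Omega\le C\ell\,\frac{\lambda^b}{\sqrt{n\lambda^d}}.
\]
\end{lemma}
\begin{proof}
For $\mu\ge\lambda$, apply Lemma \ref{lem:conc} to $Z=\T_\mu^{-1/2}x\otimes\T_\mu^{-1/2}x$, with $L=\sigma^2=1/\mu$ and $N=1\vee c_\gamma\lambda^{-\gamma}$. If $\mu$ is a large enough multiple of $\lambda\Lambda$, we get $\|\bar Z\|\le1/2$. Then $\TL\preceq\T_\mu\preceq2\T_{\mathbf x\mu}\preceq2(\mu/\lambda)\TXL$, which is the first bound.

For the second, put $p=\lambda^{1-\gamma}$ and $u_k=2^{-k}p$. Split $A=\sum_{k\ge0}A_k$, where $A_0=A\one_{[p,1]}(\T)$ and $A_k=A\one_{[u_k,2u_k)}(\T)$ for $k\ge1$. Only indices with $u_k\ge\lambda/2$ contribute, and $\|A_k\|\le u_k^{b'-1/2}$. For $Z=A_kx\otimes\TL^{-1/2}x$ we have
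\[
\|Z\|\le u_k^{b'-1/2}\lambda^{-1/2},\qquad\mE\|Z\|^2\le c_\gamma u_k^{2b'-1}\lambda^{-\gamma}=c_\gamma2^ku_k^{2b'}/\lambda.
\]
For $k=0$, the last quantity also bounds both operator variances. For $k\ge1$, these variances are at most $\lambda^{-1}\|A_k\T A_k\|$ and $\|A_k\|^2$, and both are at most $2u_k^{2b'}/\lambda$. We may thus take $\sigma^2=Cu_k^{2b'}/\lambda$ and $N=2^k$. Since $nu_k\ge1/2$, we also have $L/n\le C\sigma/\sqrt n$. Apply Lemma \ref{lem:conc} with failure probability $2^{-k-1}\delta$ and sum over $k$:
\[
\Omega\le C\frac{p^{b'}}{\sqrt{n\lambda}}\sum_{k\ge0}2^{-kb'}(k+\ell)\le C\ell\frac{p^{b'}}{\sqrt{n\lambda}}.
\]
By \eqref{eq:d}, $p^{b'}/\sqrt{n\lambda}=\lambda^b/\sqrt{n\lambda^d}$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm}]
If $(\mE|X|^k)^{1/k}\le kv$ for all $k\ge2$, then $|X|\le C\ell v$ with probability at least $1-\delta/6$, by Markov's inequality. We intersect at most six events of this probability, including those of Lemma \ref{lem:op}.

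{\it Parts 1) and 2).} We have $\mE\xi_0=\IK^*(f_H-\IK\wl)$, so $\|\TL^{-1/2}\mE\xi_0\|\le R\phi(\lambda)$ and $A\mE\xi_0=0$. By Lemma \ref{lem:pop}, we can apply Lemma \ref{lem:vec} with $\iota=1$ and $h=\wl$. This gives
\begin{equation}\label{eq:xi}
\|\TXL^{-1/2}\xi_0\|\le C\sqrt\Delta(\phi(\lambda)+\ell\V),\qquad\|A\xi_0\|\le C\ell\big(\sqrt{\NB/n}+\lambda^b\V\big).
\end{equation}

Let $\nu=q-1/2$. If $\nu\le1/2$, then $U\preceq\Delta V$ and the L\"owner--Heinz inequality give $\|U^\nu\wl\|\le\sqrt\Delta\|V^\nu\wl\|$, which Lemma \ref{lem:pop} bounds. If $\nu>1/2$, Lemmas \ref{lem:pop} and \ref{lem:pow} give $\sqrt\lambda\|U^\nu\wl\|\le C\phi(\lambda)+\sqrt\Delta X$, where
\[
X=\sum_j\int\sqrt{\mu/\lambda}\,\|\TL^{-1/2}(\T-\TX)h_{j,\mu}\|\,\pi(d\mu),\qquad h_{j,\mu}=\lambda\T_\mu^{-1}V_\mu^j\wl.
\]
Here $\|h_{j,\mu}\|\le\|\wl\|$ and $\|\IK h_{j,\mu}\|_\rho\le R\phi^\sharp(\lambda)$. Lemma \ref{lem:vec} with $\iota=0$ and Minkowski's inequality give $(\mE X^k)^{1/k}\le Ck\V$. In both cases we obtain
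\begin{equation}\label{eq:Y}
Y\le C\ell\sqrt\Delta\,(\phi(\lambda)+\V).
\end{equation}
By Lemma \ref{lem:pop}, $\err\le\|\T^sw\|+R\lambda^b\phi(\lambda)$. Both parts now follow from Lemmas \ref{lem:dec} and \ref{lem:op}, together with \eqref{eq:xi} and \eqref{eq:Y}.

{\it Part 3).} We compare $\wz$ with $\bar\omega=\GL(\T)\IK^*f_H$. Since $\tau\ge q+b$,
\[
\|\LK^b(\IK\bar\omega-f_H)\|_\rho\le R\sup_uu^b\phi(u)|\RL(u)|\le C\lambda^b\phi(\lambda).
\]
We work in the complexification of $H$. For $z$ in the support of $\mathfrak m$, put $h_z=(\T-z)^{-1}\IK^*f_H$ and
\[
\xi_z=\SY-(\TX-z)h_z,\qquad w_z=(\TX-z)^{-1}\xi_z.
\]
Then $\wz-\bar\omega=\int w_z\,\mathfrak m(dz)$, and $\xi_z$ is $\SY-\TX h_z$ minus its mean. From $|u-z|\ge(u+\lambda)/K$ we get
\[
\|h_z\|\le C\lambda^{\zeta'-1/2},\qquad\|f_H-\IK h_z\|_\rho=\|z(\LK-z)^{-1}f_H\|_\rho\le C\frac{|z|}\lambda\phi^\sharp(\lambda).
\]
So Lemma \ref{lem:vec} applies with $J=C(1+|z|/\lambda)$ to the real part of $\xi_z$ (with $\iota=1$) and to its imaginary part (with $\iota=0$).

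Next, $\|\TL^{1/2}w_z\|\le K\Delta\|\TL^{-1/2}\xi_z\|$. The identity $(\T-z)w_z=\xi_z+(\T-\TX)w_z$ gives
\[
\T^sPw_z=\T(\T-z)^{-1}A\big[\xi_z+(\T-\TX)w_z\big].
\]
Since $\|\T(\T-z)^{-1}\|\le K$ and $\|\T^s(I-P)w_z\|\le\lambda^b\|\TL^{1/2}w_z\|$, it follows that
\[
\|\T^sw_z\|\le K\|A\xi_z\|+C\Delta(\lambda^b+\Omega)\|\TL^{-1/2}\xi_z\|.
\]
Integrate against $|\mathfrak m|$. By Lemma \ref{lem:vec} and Minkowski's inequality, the integrals of $\|A\xi_z\|$ and $\|\TL^{-1/2}\xi_z\|$ are at most $C\ell(\sqrt{\NB/n}+\lambda^b\V)$ and $C\ell\V$ with the required probability. Lemma \ref{lem:op} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
At most $2c_\gamma u^{-\gamma}$ eigenvalues are $u$ or larger. Summing over dyadic intervals shows that $\NB$ is at most $C\lambda^{2b-\gamma}$, $C\log(e/\lambda)$ or $C$, according as $2b$ is less than, equal to or greater than $\gamma$. Also $\NB\le2$ if $b\ge1/2$. Hence, for $\lambda\ge cn^{-1/d_0}$,
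\begin{equation}\label{eq:hold}
\frac{\NB+\lambda^{2b-\gamma}}n\le C\Big(\lambda^{2\zeta+2b}+\frac{\kappa_n}n\Big),\qquad\V\le\frac{C\lambda^\zeta}{\sqrt{n\lambda^{d_0}}}\le C\lambda^\zeta.
\end{equation}
The last terms in Parts 2) and 3) of Theorem \ref{thm} are then at most $C\lambda^{\zeta+b}/\sqrt{n\lambda^{d}}$ and $C\lambda^{\zeta+b}/(n\lambda^{d_1})$. For the stated choices of $\lambda$, each is at most $C\lambda^{\zeta+b}$. Finally, $d_2\ge d_1>1$ gives $\Lambda\le C\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We have $f_H-\IK\mE\tilde\omega_t=(I-\eta\LK)^tf_H$. The bias of $\tilde\omega$ in the norm considered is therefore at most $R\sup_uu^{\zeta+b}e^{-u/(4\lambda)}\le C\lambda^{\zeta+b}$.

Put $W=I-\eta\T$, and consider the martingale differences
\[
\xi_t=(y_t-\la\tilde\omega_{t-1},x_t\ra)x_t-(\IK^*f_H-\T\tilde\omega_{t-1}),\qquad\Sigma_t=\mE[\xi_t\otimes\xi_t].
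\]
Then $\tilde\omega_t-\mE\tilde\omega_t=\eta\sum_{j\le t}W^{t-j}\xi_j$. Define $\mathcal M(G)=\mE[\la x,Gx\ra x\otimes x]$ and $\sigma^2=2(Q^2+B^2)$. By \eqref{eq:noise} and the independence of $(x_t,y_t)$ and $\tilde\omega_{t-1}$,
\[
\Sigma_t\preceq\sigma^2\T+G_t+\eta^2\sum_{j<t}\mathcal M(W^{t-1-j}\Sigma_jW^{t-1-j}),
\]
where $G_t=2\mE[(f_H(x)-\la\mE\tilde\omega_{t-1},x\ra)^2x\otimes x]$. Define positive operators recursively by
\[
\Gamma_t=G_t+\eta^2\sum_{j<t}\mathcal M(W^{t-1-j}\Gamma_jW^{t-1-j}).
\]
The map $\mathcal M$ preserves order, $\mathcal M(I)\preceq\T$, and $\eta^2\sum_{k\ge0}W^{2k}\T\preceq\eta I\preceq I/2$. By induction, $\Sigma_t\preceq2\sigma^2\T+\Gamma_t$. Since $\tr\mathcal M(G)\le\tr(\T G)$ for $G\succeq0$, we also get $\sum_t\tr\Gamma_t\le\sum_t\tr G_t+\frac12\sum_t\tr\Gamma_t$. Thus
\[
\sum_{t\le n}\tr\Gamma_t\le4\sum_{t<n}\|(I-\eta\LK)^tf_H\|_\rho^2\le4R^2\sup_{0<u\le1}u^{2\zeta}\Big(n\wedge\frac1{\eta u}\Big)\le Cn\lambda^{2\zeta'}.
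\]

Averaging the iterates gives $\tilde\omega-\mE\tilde\omega=\sum_tp_t(\T)\xi_t$, for polynomials with
\[
0\le p_t(u)\le\eta\wedge\frac2{nu}\le\frac4{n(u+\lambda)}.
\]
Since $\|\T^{2s}\TL^{-2}\|\le\lambda^{2b'-1}$, we conclude that
\[
\mE\|\T^s(\tilde\omega-\mE\tilde\omega)\|^2\le\frac{16}{n^2}\sum_t\tr(\T^{2s}\TL^{-2}\Sigma_t)\le\frac Cn\Big(\NB+\lambda^{2b-\gamma}+\lambda^{2b'+2\zeta'-1}\Big).
\]
The last term contributes at most $C\lambda^{2\zeta+2b}$ if $b,\zeta\le1/2$, and at most $C/n$ otherwise. The others are bounded in \eqref{eq:hold}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $e_*,e_0,e_1,\dots$ be orthonormal. Note that Assumption \ref{as3} holds with $c_\gamma=3$ whenever $\sum_j\sigma_j^\gamma\le3$.

\medskip\noindent{\it Step 1: arbitrary estimators.}
We use Assouad's method \cite{Tsy}. Let $x=e_j$ with probability $\mu_j$, for $1\le j\le m$, and let $(x,y)=(0,0)$ otherwise. Given $x=e_j$, let $y\in\{\pm1\}$ have mean $\epsilon_jc_1/\sqrt{n\mu_j}$, where $\epsilon\in\{\pm1\}^m$. Consider three choices:
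\begin{enumerate}
\item[(a)] $m=1$ and $\mu_1=1$;
\item[(b)] $m=\lfloor n^{\gamma/d_0}\rfloor$ and $\mu_j=n^{-1/d_0}$;
\item[(c)] if $\gamma<1$, the same $m$ as in (b) and $\mu_j=(1-\gamma)j^{-1/\gamma}$.
\end{enumerate}
In each case $\sum_j\mu_j\le1$, $n\mu_j\ge c$ and $\sum_j\mu_j^{-2\zeta}\le Cn$. In (a) and (b) we have $\sum_j\mu_j^\gamma\le1$. In (c), comparison with an integral gives Assumption \ref{as3} with constant $(1-\gamma)^{\gamma-1}\le3$. So for small $c_1$ all these distributions belong to $\mathcal P$.

Two sign vectors that differ in one coordinate give sample laws with Kullback--Leibler divergence at most $Cc_1^2$. For small $c_1$ and uniform $\epsilon$, the sign of $\hat f(e_j)$ therefore differs from $\epsilon_j$ with probability at least $1/4$. Each such mistake adds at least $c_1^2\mu_j^{2b}/n$ to the squared error. A random variable in $[0,1]$ with mean at least $1/4$ exceeds $1/8$ with probability at least $1/8$. Hence, for some $\epsilon$, the squared error is at least $c\sum_j\mu_j^{2b}/n$ with probability at least $1/8$. The three choices give $1/n$, $n^{-2(\zeta+b)/d_0}$ and, if $2b=\gamma<1$, $(\log n)/n$. This proves Part 1).

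\medskip\noindent{\it Step 2: a design for Parts 2) and 3).}
If $t\le d_0\vee2(\zeta+b)$, then $r_n(t)\le Cr_n(d_0)$ and Part 1) applies. We may therefore assume that $t>d_0\vee2(\zeta+b)$. Then $r_n(t)\asymp n^{-(\zeta+b)/t}$, and
\begin{equation}\label{eq:case}
d_2=d>d_0\vee2(\zeta+b).
\end{equation}
Take any sequence $\mu=\mu_n$ in $[n^{-1/d_0}/32,\,n^{-1/d}]$. Put $m=\lfloor\mu^{-\gamma}/32\rfloor$ and $p=m\mu$. Let $v=2p$ if $b\le1/2$, and $v=1/16$ otherwise. For a parameter $\alpha\in[0,1]$, the main part of the design is
\[
x=\tfrac12(e_0+\alpha\chi e_*+\vartheta),\qquad
(\chi,\vartheta)=\begin{cases}(1,\pm e_j)&\text{with probability $2\mu$ each, }1\le j\le m,\\(-1,0)&\text{with probability }4p,\\(0,0)&\text{with probability }4v-8p.\end{cases}
\]
It has mass $4v\le1/4$. The remaining mass will be placed on a multiple of $e_*$, and there we set $\chi=0$ and $\vartheta=0$. The operator $\T$ is diagonal, with eigenvalue $v$ at $e_0$ and $\mu$ at $e_1,\dots,e_m$.

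Put $\hat v=\la e_0,\TX e_0\ra$, $\varrho=\sqrt{p/n}$ and
\[
\beta=\frac1{4n}\sum_i\chi_i,\qquad h=\frac1{4n}\sum_i\vartheta_i,\qquad D=\frac1{4n}\sum_i\vartheta_i\otimes\vartheta_i.
\]
We view $D$ as a diagonal matrix on the span of $e_1,\dots,e_m$. For $g$ in this span,
\begin{equation}\label{eq:arrow}
\TX e_0=\hat ve_0+\alpha\beta e_*+h,\qquad\TX g=\la h,g\ra(e_0+\alpha e_*)+Dg.
\end{equation}
From now on, $O$, $o$ and $\sim$ are meant in probability. Since $m\to\infty$ and $n\mu$ grows at least like a power of $n$,
\begin{equation}\label{eq:lln}
\hat v\sim v,\qquad\|D-\mu\|=o(\mu),\qquad\beta=O(\varrho),\qquad\|h\|\sim\varrho/2,\qquad\varrho+\mu=o(v).
\end{equation}
The first three statements follow from the Chernoff and Chebyshev inequalities. For the fourth, $\sum_i\|\vartheta_i\|^2\sim4np$, while $\sum_{i\ne k}\la\vartheta_i,\vartheta_k\ra$ is centered with variance at most $32(np)^2/m$. The last follows from $v\ge2m\mu$.

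In both constructions below, $f_H$ is a multiple of $\IK e_*$. Using \eqref{eq:d} and $p\asymp\mu^{1-\gamma}$, we get
\begin{equation}\label{eq:top}
\err\ge v^{b+1/2}|\la e_0,\wz\ra|,\qquad\frac{v^{b-1/2}\varrho}{\sqrt\mu}\asymp\frac{\mu^b}{\sqrt{n\mu^d}}.
\end{equation}

\medskip\noindent{\it Step 3: arbitrary filters.}
Take $\alpha=0$ and $y=\chi$ on the main part. Place the remaining mass on $x=\sqrt{u_*}\,e_*$ and $y=(u_*/2)^\zeta$, where $u_*=\mu/(32EF)$. The main part contributes zero to $\mE[yx]$. So $f_H$ vanishes there and equals $y$ at the last atom, and $\rho\in\mathcal P$.

If $\lambda\ge\mu/(16F)$, then $|u\GL(u)|\le1/2$ for all $u\le u_*$. The estimator recovers at most half of $y$ at the last atom, and therefore
\begin{equation}\label{eq:large}
\err\ge c\mu^{\zeta+b}.
\end{equation}

Now let $\lambda\le\mu/(16F)$, and suppose that $n\mu^{1+\gamma}\to0$, that is, $\mu=o(\varrho)$. We work on the invariant subspace spanned by $e_0,\dots,e_m$. The component of $\SY$ in it is $\xi=2(\beta e_0+h)$. Put $k=\la h,D^{-1}h\ra$. By \eqref{eq:lln}, $k\sim\varrho^2/(4\mu)$, so $k=o(v)$ and $\beta=o(k)$. After $\TX$ is normalized by its diagonal, its off-diagonal part has norm $\sqrt{k/\hat v}=o(1)$. Hence $\TX\succeq\mu/3$ on this subspace with probability tending to one. By \eqref{eq:arrow},
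\[
\TX^{-1}e_0=\frac{e_0-D^{-1}h}{\hat v-k},\qquad\la e_0,\TX^{-1}\xi\ra=\frac{2(\beta-k)}{\hat v-k}\sim-\frac{\varrho^2}{2\mu v}.
\]
With probability tending to one we also have
\[
\|\TX^{-1}e_0\|\le\frac\varrho{\mu v},\qquad\|\TX^{-1}\xi\|\le2|\beta|\,\|\TX^{-1}e_0\|+\frac{6\|h\|}\mu\le\frac{4\varrho}\mu.
\]
Every filter satisfies $|\GL(u)-1/u|\le F\lambda/u^2$. Thus
\[
|\la e_0,\wz\ra-\la e_0,\TX^{-1}\xi\ra|\le F\lambda\,\|\TX^{-1}e_0\|\,\|\TX^{-1}\xi\|\le\frac{\varrho^2}{4\mu v}.
\]
So $|\la e_0,\wz\ra|\ge\varrho^2/(5\mu v)$. By \eqref{eq:top}, with probability tending to one and simultaneously for all $\lambda\le\mu/(16F)$,
\begin{equation}\label{eq:small}
\err\ge\frac{c\mu^b}{\sqrt{n\mu^d}\sqrt{n\mu^\gamma}}=\frac{c\mu^{\zeta+b}}{n\mu^{d_1}}.
\end{equation}

For Part 2), choose $\mu=n^{-1/d_1}$. Since $d_1>2(\zeta+b)$ and $d\le1+2b$, we have $d_1=d_0+d-d_1<1+\gamma$. So $n\mu^{1+\gamma}\to0$, as required. Both \eqref{eq:large} and \eqref{eq:small} now give $cn^{-(\zeta+b)/d_1}$, on an event that does not depend on $\lambda$. This proves Part 2).

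\medskip\noindent{\it Step 4: spectral cut-off.}
If $\lambda\ge n^{-1/d}$, take the single atom $x=\sqrt u\,e_*$, $y=u^\zeta$, with $u=n^{-1/d}/2$. The estimator is zero and its error is $u^{\zeta+b}$, which suffices.

For smaller $\lambda$ it is enough to prove, for some $\mu\le n^{-1/d}$, that
\begin{equation}\label{eq:goal}
\err\ge c\mu^{\zeta+b-d/2}n^{-1/2}.
\end{equation}
Indeed, the exponent of $\mu$ is negative by \eqref{eq:case}, so the right-hand side is at least $cn^{-(\zeta+b)/d}$. If $\lambda\le n^{-1/d_0}/32$, then \eqref{eq:goal} is \eqref{eq:small} with $\mu=n^{-1/d_0}$ and $F=2$. That bound applies because \eqref{eq:case} forces $\zeta<1/2$, and so $d_0<1+\gamma$.

In the remaining range, use the design of Step 2 with $\mu=\lambda$ and $\alpha=(2m)^{-1/2}$, and place the remaining mass at the origin. Then $\T e_*=\mu e_*$. Let $y=\mu^{\zeta-1/2}\la e_*,x\ra$. Since $|y|\le C\mu^{(d_0-1)/2}$, we have $\rho\in\mathcal P$ for large $n$. With $\Pi=\one_{[0,\mu)}(\TX)$,
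\begin{equation}\label{eq:cut}
\la e_0,\wz\ra=-\mu^{\zeta-1/2}\la e_0,\Pi e_*\ra.
\end{equation}

Put $\hat h=h/\|h\|$ and $\theta=\alpha\|h\|\sim\sqrt{\mu/(8n)}$. We show that $\Pi e_*$ has a component of constant size along $\hat h$. The entry $\la e_*,\TX e_*\ra=\frac{\alpha^2}{4n}\sum_i\chi_i^2$ equals $\mu+O(\alpha^2\varrho)=\mu+o(\theta)$. Hence \eqref{eq:arrow} and the symmetry of $\TX$ give
\begin{equation}\label{eq:rows}
(\TX-\mu)e_*=\theta\hat h+O(\theta)e_0+o(\theta)e_*,\qquad(\TX-\mu)\hat h=\|h\|e_0+\theta e_*+(D-\mu)\hat h.
\end{equation}
Given $D$, the $j$th coordinate of $h$ has second moment $D_{jj}/(4n)$. The binomial moments give $\mE[(D_{jj}-\mu)^2D_{jj}]\le\mu^2/n$, so $\mE\|(D-\mu)h\|^2\le\varrho^2\mu/(4n)$. By Markov's inequality and \eqref{eq:lln}, the event $\|(D-\mu)\hat h\|\le6\theta$ has probability at least $3/4-o(1)$. We work on this event.

Let $\Pi_1=\one_{[0,\hat v/2)}(\TX)$, so that $\Pi\preceq\Pi_1$ with probability tending to one. Both $(\TX-\hat v)e_0$ and $(\TX-\mu)\hat h$ have norm $O(\varrho)$. Therefore
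\[
\|\Pi_1e_0\|+\|(I-\Pi_1)\hat h\|=O(\varrho/v)=o(1).
\]
Consider the self-adjoint operator $W=\Pi_1(\TX-\mu)/\theta$. Since $\varrho^2/v\le1/n=o(\theta)$, equation \eqref{eq:rows} yields
\[
\|We_*-\hat h\|=o(1),\qquad\|W\hat h\|\le7+o(1).
\]
In particular $\la e_*,We_*\ra=o(1)$. By the Cauchy--Schwarz inequality,
\[
1-o(1)=\la\hat h,We_*\ra^2\le\la e_*,|W|e_*\ra\,\la\hat h,|W|\hat h\ra\le(7+o(1))\la e_*,|W|e_*\ra.
\]
As $\Pi W=(W-|W|)/2$, it follows that
\[
\la\hat h,\Pi e_*\ra=\la e_*,\Pi We_*\ra+o(1)\le-\tfrac1{14}+o(1).
\]

Finally, apply $\Pi$ to the first identity in \eqref{eq:arrow}. We have $\|\Pi\TX e_0\|\le\mu\|\Pi_1e_0\|=o(\varrho)$ and $\alpha\beta=o(\varrho)$. Thus
\[
\hat v\la e_0,\Pi e_*\ra=-\la h,\Pi e_*\ra+o(\varrho)\ge c\varrho.
\]
Together with \eqref{eq:cut} and \eqref{eq:top}, this proves \eqref{eq:goal} with probability at least $3/4-o(1)$. Part 3) follows.
\end{proof}

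\begin{proof}[Proof of Corollary \ref{cor:all}]
1) By Theorem \ref{thm} and \eqref{eq:hold}, the error is at most
\[
C\ell^3\big(r_n(d_0)+\lambda^{\zeta+b}/\sqrt{n\lambda^d}\big).
\]
Let $d_0\ge1+\gamma^2$. If $b\le\gamma/2$, then $d\le1+\gamma^2\le d_0$, and the last term is at most $C\lambda^{\zeta+b}$. The quantity $d-2b$ is non-increasing in $b$. So if $b\ge\gamma/2$, then $d-2b\le1+\gamma^2-\gamma\le2\zeta$, and the last term is at most $C/\sqrt n$.

If instead $d_0<1+\gamma^2$ and $b=\gamma/2$, then $d_1>d_0=2(\zeta+b)$. The claim follows from Theorems \ref{thm:one} and \ref{thm:low}.

2) By Lemmas \ref{lem:pop} and \ref{lem:op}, \eqref{eq:lin} and \eqref{eq:Y}, both $\|\LK^b(f_H-\IK\wl)\|_\rho$ and $\|\T^sw-A\xi_0\|$ are
\[
O_P\big(\lambda^{\zeta+b}+\lambda^{\zeta+b-d/2}n^{-1/2}\big)=o_P(n^{-1/2}).
\]
The hypothesis implies $2b>\gamma$ and $\zeta+b'>1/2$. In particular $\tr\T^{2b}<\infty$. By \eqref{eq:noise}, the vectors $Z_i=(y_i-f_H(x_i))\T^{b-1/2}x_i$ are well defined, centered and square integrable. Moreover,
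\[
\mE\Big\|\sqrt nA\xi_0-\frac1{\sqrt n}\sum_iZ_i\Big\|^2\le C\tr\big(\T^{2b}(I-P)\big)+C\lambda^{2b'-1+2\zeta}\longrightarrow0.
\]
The isometry $\IK\T^{-1/2}$ maps $\T^sw$ to $\LK^b\IK w$, and it maps $\T^{b-1/2}x$ to $\LK^{b-1}\IK x$. This gives the expansion. The central limit theorem in Hilbert space gives the last claim.
\end{proof}

\appendix
\section{List of Notations}
\begin{center}\small
\begin{tabular}{c|l}
\hline
Notation & Meaning\\ \hline
$\T,\ \TX,\ \LK$ & covariance, empirical covariance and integral operators\\
$\GL,\ \RL,\ \tau$ & filter, residual and qualification\\
$b,\ b',\ s$ & norm index, $b\wedge\frac12$ and $b+\frac12$\\
$\phi,\ \zeta,\ q,\ \zeta'$ & index function, its lower and upper orders, and $\zeta\wedge\frac12$\\
$\gamma$ & capacity exponent\\
$\V,\ \NB,\ d$ & stochastic error terms and the exponent \eqref{eq:d}\\
$r_n(d_0),\ r_n(d_1),\ r_n(d_2)$ & rates of Algorithm \ref{alg:one}, of analytic filters and of spectral cut-off\\
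\hline
\end{tabular}
\end{center}
\end{document}
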